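# Early Stopping Changes One Coordinate: A Short Proof of the Optimal Cross-Validation Split

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari, Murata, Müller, Finke, and Yang found the asymptotic generalization error of cross-validated early stopping, and from it the best division of the examples into training and validation sets. Their proof integrates over spheres in the parameter space. We give a proof in which no integral is evaluated. In a suitable basis, early stopping replaces one coordinate of the training estimate by the larger of that coordinate and its validation counterpart, and leaves the others alone. The error formula then follows from the identity max² + min² = α² + β². We also justify the straight-line approximation of the learning trajectory, for an arbitrary nonsingular Fisher information matrix.**

***Index Terms*—Asymptotic risk, cross-validation, early stopping, gradient descent, symmetry.**

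## I. Introduction

A NETWORK trained by gradient descent ends by fitting the accidents of its sample, so a point passed on the way may generalize better than the final one. A common way of looking for such a point is to withhold some examples and stop where their error is least. The withheld examples are then lost to training. How many should be withheld, and is the exchange worthwhile?

Amari *et al.* [1], [2] answered both questions for realizable networks with $m$ parameters and a large number $t$ of examples. If fractions $r$ and $r'=1-r$ are used for training and validation, the average excess risk is asymptotically

$$\frac{2m-1}{4rt}+\frac{1}{4r't}. \tag{1}$$

The best $r'$ is therefore about $1/\sqrt{2m}$, and even this choice loses to training on all the examples.

Among related studies, Wang *et al.* [3] treated the best average stopping time for linear machines, and Kearns [4] studied the split through upper bounds on the error. Dæhlen *et al.* [5] recently obtained limit laws for estimators with data-tuned parameters, including tuning at the end of an interval. We know of no derivation of (1) other than that of [1], [2].

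We take from [1] its basic picture: the trajectory ends as a ray, and validation selects the point of the ray nearest to the validation estimate. To compute the risk of that point, [1] randomizes the direction of the ray, intersects it with a sphere, finds the density of an angle, and integrates first over an $(m-2)$-sphere and then over the angle. We keep the ray fixed and use it as a coordinate axis. Lemmas 2–5 and Appendix B of [1] are then replaced by formula (11) below and a two-line symmetry argument.

After stating the model (Section II), we prove the ray picture (Section III), which [1] obtains by neglecting remainder terms. A reader who grants that picture needs only the calculation for stopping with known risk (Section IV) and by cross-validation (Section V).

The individual tools are classical. Lemma 1 is a simple case of the asymptotic theory of difference equations [6], and Lemma 3 uses the usual convergence-of-minimizers argument [7]. For normal variables, Lemma 4 is a special case of Clark's moment formulas [8], and its factor $1/2$ is familiar from Chernoff's work on one-sided hypotheses [9]. All the lemmas are proved here.

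## II. Stochastic Networks and Stopping Rules

A network with parameter $w\in\mathbb R^m$ assigns a density $p(z;w)$ to an input–output pair $z$. The $t$ examples are drawn independently from a teacher $p(z;w_0)$, and we translate so that $w_0=0$. The loss, the risk, and the least risk are

$$l(z;w)=-\log p(z;w),\qquad R(w)=E[l(z;w)],\qquad H_0=R(0).$$

Let $R_{\rm train}$ and $R_{\rm cv}$ be the mean losses on the training and validation sets. Batch learning and its noise-free version are

$$\hat w(n+1)=\hat w(n)-\varepsilon\nabla R_{\rm train}(\hat w(n)),\qquad \gamma(n+1)=\gamma(n)-\varepsilon\nabla R(\gamma(n)), \tag{2}$$

both started at $w(0)$. We write $|\cdot|$ for the Euclidean and operator norms.

The following conditions spell out the regularity, the small step, and the basin of attraction assumed in [1]. Here $W$ is a closed ball about $0$, of any radius.

1) $H_0$ is finite, and $l$ is $C^3$ in $w$ on $W$. Its derivatives of orders one to three are bounded there by a function of $z$ with finite third moment.
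2) The Fisher matrix $G=\operatorname{Cov}[\nabla l(z;0)]$ is nonsingular, and the usual identities $\nabla R(0)=0$ and $\nabla^2R(0)=G$ hold.
3) The step $\varepsilon>0$ satisfies $L:=\varepsilon\sup_W|\nabla^2R|<1$.
4) The point $w(0)\ne0$ is in the basin of the teacher: $\gamma(n)$ stays in the interior of $W$ and tends to $0$.

We keep $w(0)$ fixed; the end of the Appendix covers averaging over it. Training is halted if a step would leave $W$. Some safeguard of this kind is needed for the average risk to be finite, since even a single logistic unit diverges when all its labels happen to agree.

As in [1], the trajectory is regarded as a continuous curve. We extend $\hat w(s)$ and $\gamma(s)$ to real $s\ge0$ by linear interpolation, and let $A$ be the closure of the curve $\hat w(s)$. Three rules are compared, with ties broken in any measurable way.

- *Exhaustive training* uses all the examples and returns a limit point $\hat w$ of the iterates. This is the maximum likelihood estimator whenever learning converges to it, as [1] assumes.
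- *Virtual optimal stopping* uses all the examples and returns a minimizer $w^*$ of $R$ on $A$.
- *Cross-validated stopping* trains on $\lfloor rt\rfloor$ examples, with $0<r<1$ fixed, and validates on the rest. It returns a minimizer $w^*$ of $R_{\rm cv}$ on $A$.

For the first two rules we put $r=1$ and $R_{\rm cv}=R$, so that one analysis covers all three. Under every rule, $\hat w$ denotes a limit point of the iterates. The average over the examples is written $\langle\cdot\rangle$.

## III. Asymptotic Form of the Trajectory

Put $h=1/\sqrt t$ and write

$$R_{\rm train}=R+h\Delta_1,\qquad R_{\rm cv}=R+h\Delta_2 .$$

The examples will enter only through

$$a=-G^{-1}\nabla\Delta_1(0),\quad b=-G^{-1}\nabla\Delta_2(0),\quad K=\max_{j}\sup_W\left(|\nabla\Delta_j|+|\nabla^2\Delta_j|\right).$$

To first order, $ha$ and $hb$ are the estimates from the two sets. They are independent, and the central limit theorem gives

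$$a\Rightarrow N(0,G^{-1}/r),\qquad b\Rightarrow N(0,G^{-1}/r'), \tag{3}$$

except that $b=0$ when $R_{\rm cv}=R$.

We also use the standard rate in the uniform law of large numbers [7, Theorem 2.14.1]. If $f(z;\cdot)$ is bounded by $F(z)$ and $F(z)$-Lipschitz on a Euclidean ball, and $E[F^3]<\infty$, then for independent examples $z_i$ the third moment of

$$\sup_w\Big|k^{-1/2}\sum_{i\le k}\{f(z_i;w)-Ef(z;w)\}\Big|$$

is bounded in $k$. Applied to the first and second derivatives of $l$, this gives

$$\langle K^3\rangle=O(1). \tag{4}$$

Gradient descent is not invariant under general linear changes of coordinates, so we do not set $G=I$. Instead we use the norm $\|\xi\|^2=\xi^TG\xi$. Let $M=I-\varepsilon G$, a symmetric matrix with eigenvalues in $(0,1)$. The direction of the ray comes from the noise-free curve, and so does not depend on the examples.

*Lemma 1:* The curve $\gamma(s)$ never vanishes, and $\gamma(s)/\|\gamma(s)\|$ has a limit $u$ as $s\to\infty$.

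*Proof:* Since $|\varepsilon\nabla R(w)|\le L|w|$, we have $|\gamma(s)|\ge(1-L)|\gamma(n)|$ for $n\le s\le n+1$. Also

$$\gamma(n+1)=M\gamma(n)+O(|\gamma(n)|^2).$$

Hence $\gamma$ never vanishes, and $\kappa=\limsup|\gamma(n)|^{1/n}$ lies in $(0,1)$.

Choose $\theta\in(\kappa^2,\kappa)$ which is not an eigenvalue of $M$. In an eigenbasis of $M$, each coordinate of $\gamma$ obeys $y_{n+1}=\lambda y_n+O(\theta^n)$. Summing the increments of $y_n/\lambda^n$ gives $y_n=c\lambda^n+O(\theta^n)$, with $c=0$ if $\lambda<\theta$. Some $c$ is nonzero, because $\theta<\kappa$. If $\mu$ is the largest eigenvalue for which this happens, then $\gamma(n)/\mu^n$ has a nonzero limit. The interpolated points have the same limiting direction. ■

Next we compare the two curves through $\delta(s)=\{\hat w(s)-\gamma(s)\}/h$. Subtracting the recursions (2) gives

$$\delta(n+1)=M_n\delta(n)-\varepsilon\nabla\Delta_1(\hat w(n)),\qquad \delta(0)=0, \tag{5}$$

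where $M_n$ is the mean of $I-\varepsilon\nabla^2R$ on the segment from $\gamma(n)$ to $\hat w(n)$. The following order-of-magnitude bounds are proved in the Appendix.

*Lemma 2:* There are constants $c,C>0$, independent of $t$ and of the examples, with these properties.

i) If $hK\le c$, training is never halted and $|\delta(s)|\le CK$ for all $s$.

ii) In all cases, $|\hat w|\le ChK$ and $|w^*|\le ChK$.

We can now locate the stopping point.

*Lemma 3:* Let $q$ be the point of the ray $\{a+\sigma u:\sigma\ge0\}$ nearest to $b$ in the norm $\|\cdot\|$. Then

$$\hat w/h=a+o_p(1),\qquad w^*/h=q+o_p(1). \tag{6}$$

*Proof:* By (4), it suffices to prove (6) with $o(1)$ along any sequence of samples for which $t\to\infty$ and $K$ stays bounded. By Lemma 2 we may pass to a subsequence on which $a$, $b$, and $w^*/h$ converge.

Since $\delta$ is bounded and $a=Ma-\varepsilon\nabla\Delta_1(0)$, equation (5) becomes

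$$\delta(n+1)-a=M\{\delta(n)-a\}+O(|\gamma(n)|+h).$$

As $|M|<1$ and $\gamma(n)\to0$, it follows that $\delta(s)-a\to0$ whenever $s$ and $t$ both tend to infinity. In other words,

$$\hat w(s)/h=a+\gamma(s)/h+o(1)\qquad(s,t\to\infty). \tag{7}$$

Letting $s\to\infty$ first proves the claim for $\hat w$.

The limits of points of $A/h$ are exactly the points of the limiting ray. Indeed, if $\hat w(s)/h$ stays bounded, then $\gamma(s)=O(h)$. By Lemma 1 this forces $s\to\infty$, and (7) puts $\hat w(s)/h$ within $o(1)$ of $a+(\|\gamma(s)\|/h)u$. Conversely, $a+\sigma u$ is approached by choosing $s$ with $\|\gamma(s)\|=\sigma h$, or by taking $\hat w$ if $\sigma=0$.

Finally, Taylor's formula gives, uniformly for bounded $\xi$,

$$t\{R_{\rm cv}(h\xi)-R_{\rm cv}(0)\}=\tfrac12\|\xi-b\|^2-\tfrac12\|b\|^2+o(1). \tag{8}$$

The point $w^*/h$ minimizes the left side over $A/h$. In the limit it therefore lies on the ray and is at least as near to $b$ as every point of the ray. The nearest point is unique and continuous in $(a,b)$, which proves (6). ■

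By (6), $t\{R(w^*)-H_0\}=\frac12\|q\|^2+o_p(1)$. By Lemma 2 the left side is bounded by a constant times $K^2$, so it is uniformly integrable by (4). The same applies to $\hat w$. Hence

$$\langle R(\hat w)\rangle=H_0+\frac{E\|a\|^2}{2t}+o(1/t), \tag{9}$$

$$\langle R(w^*)\rangle=H_0+\frac{E\|q\|^2}{2t}+o(1/t). \tag{10}$$

In these formulas and in the next two sections, $a$ and $b$ have their limiting laws (3).

## IV. Stopping When the Risk Is Known

Take a basis which is orthonormal for $\|\cdot\|$ and has $u$ as its first vector. The basis is nonrandom, so the coordinates $a_i$ of $a$ are $N(0,1/r)$. The coordinates $b_i$ are $N(0,1/r')$, or zero when the risk is known.

Moving from $a$ along the ray raises the first coordinate and changes no other. The point nearest to $b$ is therefore

$$q=\big(\max(a_1,b_1),\,a_2,\ldots,a_m\big). \tag{11}$$

*Lemma 4:* If $(\alpha,\beta)$ has the same law as $(-\alpha,-\beta)$, then

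$$E[\max(\alpha,\beta)^2]=\tfrac12\left(E[\alpha^2]+E[\beta^2]\right).$$

*Proof:* We have $\max(\alpha,\beta)^2+\min(\alpha,\beta)^2=\alpha^2+\beta^2$. Changing both signs exchanges the two terms on the left, so their expectations are equal. ■

Applying the lemma to (11), we obtain

$$E\|q\|^2=\frac{m-1}{r}+\frac12\left(\frac1r+E[b_1^2]\right). \tag{12}$$

*Theorem 1:* Exhaustive training and virtual optimal stopping satisfy, respectively,

$$\langle R(\hat w)\rangle=H_0+\frac m{2t}+o(1/t),\qquad \langle R(w^*)\rangle=H_0+\frac{1}{2t}\Big(m-\frac12\Big)+o(1/t).$$

*Proof:* Put $r=1$ and $b=0$ in (9), (10), and (12). ■

The second formula is Theorem 1 of [1].

## V. Stopping by Cross-Validation

The same identity (12) gives the main result of [1], stated there as Lemma 6 and Theorems 2 and 3.

*Theorem 2:* For every $0<r<1$, cross-validated stopping satisfies

$$\langle R(w^*)\rangle=H_0+\frac{2m-1}{4rt}+\frac1{4r't}+o(1/t). \tag{13}$$

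*Proof:* Put $E[b_1^2]=1/r'$ in (12) and use (10). ■

*Theorem 3:* The coefficient of $1/t$ in (13) has its unique minimum at

$$r_{\rm opt}=1-\frac1{\sqrt{2m-1}+1}=1-\frac{\sqrt{2m-1}-1}{2(m-1)}, \tag{14}$$

where the second expression requires $m\ge2$. At this split,

$$\langle R(w^*)\rangle=H_0+\frac{(\sqrt{2m-1}+1)^2}{4t}+o(1/t). \tag{15}$$

*Proof:* Let $k=\sqrt{2m-1}$. Since $r+r'=1$,

$$\frac{k^2}{r}+\frac1{r'}=(k+1)^2+\frac{(kr'-r)^2}{rr'}.$$

The last term vanishes exactly when $r'=1/(k+1)$. ■

For large $m$, (14) gives $r'_{\rm opt}\sim1/\sqrt{2m}$. The excess risk in (15) is $(m+\sqrt{2m-1})/(2t)$ to leading order, against $m/(2t)$ in Theorem 1. Thus every fixed split is asymptotically worse than exhaustive training.

## VI. Concluding Remarks

Formula (11) accounts for each term of the result. The $m-1$ coordinates perpendicular to the ray are set by the training examples, and each costs $1/(2rt)$. The remaining coordinate costs the average of the training price $1/(2rt)$ and the validation price $1/(2r't)$. In effect, the training set estimates $m-\frac12$ parameters and the validation set estimates half a parameter. The best split makes the sizes of the two sets proportional to the square roots of these numbers.

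Like the theorems of [1], these statements concern fixed $m$ and $t\to\infty$. They do not cover the intermediate sample sizes at which the simulations of [1] show a benefit from early stopping.

## Appendix
## Proof of Lemma 2

We first fix the constants. The gradient $g=\nabla R(\gamma(n))$ is nonzero, since otherwise $\gamma$ would rest at a nonzero point. For $n<s<n+1$,

$$\frac{d}{ds}R(\gamma(s))\le-\varepsilon(1-L)|g|^2<0.$$

Hence $R>H_0$ on the curve $\gamma$. The curve together with $0$ is compact, and $G$ is positive definite. We can therefore choose $\eta,c_0>0$ and $\rho<1$ such that the closed $\eta$-neighborhood $U$ of the curve lies in $W$, and

$$R(w)-H_0\ge c_0|w|^2\ \text{ on }U,\qquad |I-\varepsilon\nabla^2R(w)|\le\rho\ \text{ for }|w|\le2\eta .$$

Choose $N$ with $|\gamma(n)|\le\eta$ for $n\ge N$. Put $C_0=2^N\varepsilon/(1-\rho)$ and $c=\eta/C_0$.

i) By (5), $|\delta(n+1)|\le|M_n||\delta(n)|+\varepsilon K$. As long as $h|\delta(n)|\le\eta$, we have $|M_n|\le2$ for $n<N$ and $|M_n|\le\rho$ for $n\ge N$. These bounds give $|\delta(n+1)|\le C_0K$. If $hK\le c$, then $h|\delta(n+1)|\le\eta$, and the induction continues forever. In particular, $A\subset U$ and $|\hat w|\le C_0hK$.

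ii) If $hK>c$, the claim holds because $W$ is bounded. Otherwise i) applies, and $R_{\rm cv}(w^*)\le R_{\rm cv}(\hat w)$ gives

$$c_0|w^*|^2\le R(w^*)-H_0\le R(\hat w)-H_0+hK|w^*-\hat w|\le C_1(hK)^2+hK|w^*|$$

for a constant $C_1$. This quadratic inequality yields $|w^*|\le ChK$. ■

*Random initial points:* Let $w(0)$ be independent of the examples, almost surely nonzero, and distributed on a compact subset of the basin. By continuity and compactness, the noise-free curves from this subset enter any sufficiently small ball about $0$ within a common number of steps, and remain there. Their union with $\{0\}$ is thus compact, and the constants above can be chosen once for all of them. By ii) and (4), $t\{\langle R(w^*)\rangle-H_0\}$ is bounded uniformly in $w(0)$, and likewise for $\hat w$. The limits in Theorems 1–3 do not depend on $w(0)$, so dominated convergence gives the same formulas after averaging over it.
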